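\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmp}[thm]{Assumption}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Directional Convergence, Benign and Harmful Overfitting in Leaky ReLU
Two-layer Networks with Label Noise and Arbitrary Signal Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the direction selected by gradient descent in fixed width leaky ReLU two-layer networks trained on mixture data with flipped labels, with no restriction on the signal strength. \citet{H25} identified this direction for clean labels on positively correlated or nearly orthogonal data, and left label noise open. Under the balance condition on the second layer used in that work, we show that gradient descent started at zero converges in direction to the solution of an explicit convex program, at every noise rate below $1/2$, once the dimension is of order $n\log n$. For clean labels or weak signals, the same holds for every initialization and every second layer. For a balanced second layer we obtain the Gaussian test error with its exact constant. We also find a new phase transition: if the leaky slope is below $\sqrt2-1$, a strong signal can place every flipped point exactly on a kink of the network, and the previously known description of the limit becomes false. Finally, we prove that the initialization matters under strong signal and heavy noise. On data where the zero initialization overfits benignly, an open set of arbitrarily small initializations leads to a network that misclassifies both clusters.
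\end{abstract}

\section{Introduction}

A classifier overfits benignly if it fits all training labels, including the wrong ones, and still predicts almost optimally. An over-parametrized network can fit the data in many ways, so a precise account of this phenomenon has to say which fit the training algorithm selects.

For leaky ReLU two-layer networks, \citet{H25} gave such an account on the mixture $x=y\mu+z$. If the data are positively correlated or nearly orthogonal, and the initialization is small compared with the step size, then one step of gradient descent activates every neuron on every training point. The network then trains like a linear model, and its direction converges to the solution of a quadratic program. That paper considers clean labels. It conjectures that label noise changes nothing for weak signals, and expects substantial changes for strong signals.

In this work we treat label noise in both regimes. The difficulty is that, under a strong signal, a flipped point is strongly negatively correlated with the clean points, so full activation can fail at all times. Our results are as follows.

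First, Theorem~\ref{thm:main} identifies the convergent direction as the solution of a convex program which leaves half of the activation pattern free. It covers arbitrary labels and arbitrary signal strength from the zero initialization. For clean labels, for weak signals, and for all data covered by the main theorem of \citet{H25}, it holds from every initialization. In the isotropic sub-Gaussian model it needs $p\gtrsim n\log n$ and no condition on $\mu$.

Second, Theorem~\ref{thm:exact} gives the signal-to-noise ratio of the limit up to a factor $1+o(1)$, and locates the boundary beyond which the quadratic program gives the wrong direction. Under strong signal and label noise, the limit has a linear decision boundary which is strictly better than that of the maximum margin linear classifier.

Third, we study other initializations under strong signal and label noise. All of them overfit benignly if the noise rate is small (Theorem~\ref{thm:any}). If it is close to $1/2$, some arbitrarily small initializations overfit harmfully (Theorem~\ref{thm:harm}). A condition on the initialization is therefore needed in that part of Theorem~\ref{thm:main}.

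\section{Related Work}

\paragraph{Benign overfitting in neural networks for binary classification.}
\citet{FCB22}, \citet{XG23} and \citet{FVBS23} prove benign overfitting with label noise on nearly orthogonal data, which confines the signal to the weak regime. \citet{H25} reaches strong signals with clean labels. \citet{K24} allow strong signals, dimension linear in $n$, and a small fraction of flipped labels. They use the hinge loss, do not identify the trained network, and bound the error up to constants in the exponent. Our Theorem~\ref{thm:any} is an exponential loss counterpart of their upper bound. For the maximum margin \emph{linear} classifier, the noisy strong signal regime was analyzed by \citet{HVZ25}, where the rate $\Xi$ in \eqref{eq:Xi} already appears. The kink transition and the dependence on the initialization have no analogue for that classifier.

\paragraph{Implicit bias in neural networks for binary classification.}
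Once it fits the data, gradient flow on a homogeneous network converges in direction to a KKT point of margin maximization \citep{LL20,JT20}. For nonsmooth gradient descent, \citet{SS25} show that all limit directions are KKT directions, provided the normalized margin is eventually bounded away from zero. We verify this hypothesis and use their theorem. KKT points need not maximize the margin \citep{VSS22}, so identifying the limit is a separate problem. \citet{FVBSH23} solved it for leaky ReLU gradient flow on nearly orthogonal data, and \citet{KCG23} studied gradient descent on such data. Table~\ref{tab} lists the regimes in which the limit is explicit.

\begin{table}[ht]
\caption{Explicit convergent directions of leaky ReLU two-layer networks on mixture data}\label{tab}
\centering\small
\begin{tabular}{c|c|c}
 & Weak signal & Strong signal\\ \hline
Clean labels & \citet{FVBSH23}*, \citet{H25} & \citet{H25}\\
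Flipped labels & \citet{FVBSH23}*, this work & this work\\ \hline
\multicolumn{3}{l}{\footnotesize * gradient flow on nearly orthogonal data}
\end{tabular}
\end{table}

\section{Preliminaries}

The network is
\[
f(x;W)=\sum_{j=1}^m a_j\phi(\ip{x}{w_j}),\qquad \phi(t)=\max\{t,\gamma t\},\quad \gamma\in(0,1),
\]
with fixed $a_j=\pm1/\sqrt m$. Let $J_\pm=\{j:\pm a_j>0\}$, $q_\pm=|J_\pm|/m$ and $q_\gamma=\min\{q_++\gamma^2q_-,\,q_-+\gamma^2q_+\}$. The first layer is trained by
\begin{equation}\label{eq:gd}
W^{(t+1)}=W^{(t)}-\alpha\nabla\cL(W^{(t)}),\qquad \cL(W)=\sum_{i=1}^n\exp(-y_if(x_i;W)),
\end{equation}
where $\phi'(0)$ is a fixed number in $[\gamma,1]$. A pair $(j,i)$ is \emph{matched} if $a_jy_i>0$, and \emph{activated} if $a_jy_i\ip{x_i}{w_j}>0$. We call $W$ \emph{tied} if $w_j$ is constant on $J_+$ and constant on $J_-$. For example, $W=0$ is tied.

The data are $n\ge2$ independent copies of $(x,y)$ from the following model.
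\begin{itemize}
\item[(M)] $x=\tilde y\mu+z$ and $y=s\tilde y$, where $\mu\in\R^p\setminus\{0\}$, the variables $\tilde y,s,z$ are independent, $\tilde y$ is a uniform sign, and $s$ is a sign with $\P(s=-1)=\eta\in[0,\frac12)$.
\end{itemize}
Point $i$ is \emph{clean} if $s_i=1$ and \emph{flipped} otherwise. Put $\Sigma=\mathbb E zz^\top$ and $Z=(z_1,\dots,z_n)^\top$. We consider two special cases. In both, $z=\Sigma^{1/2}\xi$, and $\xi$ has independent entries with mean zero and variance one.
\begin{itemize}
\item[(sG)] The entries of $\xi$ have sub-Gaussian norm at most $L$.
\item[(PM)] The entries of $\xi$ have $r$-th absolute moment at most $K$, for some $r\in(2,4]$.
\end{itemize}
The test error is $\Err(W)=\P_{(x,y)}(yf(x;W)\le0)$, which is at least $\eta$. We write $\kappa(t)$ for the standard Gaussian upper tail, and $\|z\|_{\psi_2}=\sup_{\|v\|=1}\|\ip vz\|_{\psi_2}$.

\section{Directional Convergence of Gradient Descent}

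The limit is described by the program
\begin{equation}\label{eq:P}\tag{P}
\begin{aligned}
\text{minimize}\quad&|J_+|\|w_+\|^2+|J_-|\|w_-\|^2\\
\text{subject to}\quad&\tfrac{|J_+|}{\sqrt m}\ip{x_i}{w_+}-\tfrac{|J_-|}{\sqrt m}\phi(\ip{x_i}{w_-})\ge1\quad\text{if }y_i=1,\\
&\tfrac{|J_-|}{\sqrt m}\ip{x_i}{w_-}-\tfrac{|J_+|}{\sqrt m}\phi(\ip{x_i}{w_+})\ge1\quad\text{if }y_i=-1.
\end{aligned}
\end{equation}
It is convex because $\phi$ is convex. On linearly separable data it has a unique solution, which we view as a tied network $\hat W$. Let $W^{[i]}$ be the solution when constraint $i$ is deleted, or $0$ if that program is infeasible. Replacing $\phi(t)$ by $\gamma t$ in \eqref{eq:P} gives the quadratic program of \citet{H25}, which we call (QP).

\begin{asmp}[No Blow-up]\label{as:bdd}
$\sup_t\cL(W^{(t)})<\infty$.
\end{asmp}
This is our only condition on the step size. It is necessary for the loss to vanish, and Proposition~\ref{prop:step} shows that it holds for small $\alpha$. For the data we distinguish two cases.

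\paragraph{Case 1:} Negative correlations are small, while positive ones are unrestricted.
\begin{asmp}[One-sided Correlation]\label{as:one}
All $x_i\neq0$, and $\ip{y_ix_i}{y_kx_k}\ge-\frac{\gamma^3}{2n}\min_l\|x_l\|^2$ for all $i,k$.
\end{asmp}

\paragraph{Case 2:} Correlations of either sign may be large. For $R>0$, let $Q$ be the $(n+1)\times p$ matrix with rows $\mu/\|\mu\|$ and $y_iz_i/\sqrt R$. We measure the signal strength by $\beta=n\|\mu\|^2/R$, and define
\[
E_1(\eps_1)=\{\|QQ^\top-I_{n+1}\|\le\eps_1\},\qquad
E_2(\eps_2)=\Big\{\max_{i,j}\sqrt m\,|\ip{w_j^{[i]}}{z_i}|\le\eps_2\Big\}.
\]
Event $E_1$ does not involve $\|\mu\|$. Event $E_2$ is easy to verify because $W^{[i]}$ is independent of $z_i$. We need any one of the next three assumptions.
\begin{asmp}[Clean Labels]\label{as:clean}
$s_i=1$ for all $i$.
\end{asmp}
\begin{asmp}[Weak Signal]\label{as:weak}
$\beta\le\gamma^3/10$.
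\end{asmp}
\begin{asmp}[Tied Initialization]\label{as:tied}
$q_\gamma>\gamma$ and $W^{(0)}$ is tied.
\end{asmp}
The inequality $q_\gamma>\gamma$ is the one under which \citet{H25} bounds the error for strong signals. It always holds if $q_+=1/2$.

\begin{thm}[Directional Convergence]\label{thm:main}
There is $\eps_0>0$, depending only on $\gamma$ and $q_+$, with the following property. Suppose Assumption~\ref{as:bdd} holds together with one of these conditions:
\begin{itemize}
\item[(i)] Assumption~\ref{as:one};
\item[(ii)] $E_1(\eps_0)\cap E_2(\eps_0)$, and Assumption~\ref{as:clean} or \ref{as:weak};
\item[(iii)] $E_1(\eps_0)\cap E_2(\eps_0)$, and Assumption~\ref{as:tied}.
\end{itemize}
Then $\cL(W^{(t)})=O(t^{-1})$ and
\[
W^{(t)}/\|W^{(t)}\|_F\longrightarrow\hat W/\|\hat W\|_F .
\]
All matched pairs are activated at $\hat W$. The limit has a linear decision boundary: $\sgn f(x;\hat W)=\sgn\ip{x}{\bar w}$, where $\bar w=(|J_+|w_+-|J_-|w_-)/\sqrt m$. Under (i) or (ii), all pairs are activated for large $t$, and $\hat W$ also solves (QP).
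\end{thm}

Condition (i) contains both data regimes of Theorem 4.8 in \citet{H25}; see Appendix~\ref{app:comp}. Condition (ii) confirms that flipped labels do not change the description of the limit when the signal is weak. Neither restricts the initialization. Condition (iii) restricts neither the labels nor the signal.

\begin{prop}[Step Size]\label{prop:step}
On linearly separable data there is $\alpha_0>0$, depending only on the data, $\gamma$ and $(a_j)$, such that $\alpha\cL(W^{(0)})\le\alpha_0$ implies Assumption~\ref{as:bdd}. The data are separable under each of (i)--(iii). Under (i) or (ii) one can take $\alpha_0=\gamma^2/(4\max_i\|x_i\|^2)$. If $\ip{y_ix_i}{y_kx_k}\ge0$ for all $i,k$, then Assumption~\ref{as:bdd} holds for every $\alpha>0$.
\end{prop}

Both results are proved in Appendix~\ref{app:dir}.

\section{Classification Error of the Convergent Direction}

Let $E_3(\eps_3)$ be the event that, for each of the four values of $(y,s)$, the number of training points with that value is within a factor $1\pm\eps_3$ of its expectation. Put $\nu=\|Z\mu\|/(\sqrt n\|\mu\|^2)$ and
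\[
k_\gamma=\frac{(1+\gamma)^2}{2(1+\gamma^2)}\in(\tfrac12,1),\qquad M_\gamma=\frac{\gamma(1+\gamma)}{1-\gamma}.
\]
Let $M\in(0,1-2\eta)$ be the unique solution of the piecewise linear equation
\begin{equation}\label{eq:M}
M/\beta=k_\gamma(1-2\eta-M)-\eta(1-k_\gamma)(M-M_\gamma)_+ .
\end{equation}
This number approximates the output $f(\mu;\hat W)$ at the cluster center. Finally, define $\chi=k_\gamma+\frac{1-k_\gamma}{2}(1-M_\gamma/M)_+$ and $S>0$ by
\begin{equation}\label{eq:S}
\frac1{S^2}=\frac1{\|\mu\|^2}+\frac{R}{n\|\mu\|^4}+\frac{4\eta(1-\eta)}{(1-2\eta)^2}\,\frac nR\Big(\chi+\frac1\beta\Big)^2 .
\end{equation}

\begin{thm}[Exact Error and Kink Transition]\label{thm:exact}
Let $q_+=1/2$. There are $c,C>0$, depending only on $\gamma$ and $\eta$, such that the following holds for every $\beta>0$ on $E_1(\eps_1)\cap E_3(\eps_3)$ with $\eps_1,\eps_3\le c$.
\begin{itemize}
\item[(a)] $\displaystyle\Big|\frac{\ip{\bar w}{\mu}}{\|\bar w\|\,S}-1\Big|\le C(\eps_1+\eps_3+\nu)$.
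\item[(b)] Suppose also that $\eta>0$ and $E_2(\eps_2)$ holds with $\eps_2\le c$. Put $\eps=\max_i\eps_i$. If $M<M_\gamma-C\eps$, then all pairs are activated at $\hat W$, and $\hat W$ solves (QP). If $M>M_\gamma+C\eps$, then
\[
\ip{x_i}{\hat w_j}=0\quad\text{for every flipped point $i$ and every $j$ with }a_jy_i<0,
\]
and $\hat W$ is not a multiple of the solution of (QP).
\end{itemize}
\end{thm}

By \eqref{eq:M}, $M>M_\gamma$ is equivalent to
\[
(1-2\eta)\frac{k_\gamma\beta}{1+k_\gamma\beta}>\frac{\gamma(1+\gamma)}{1-\gamma}.
\]
This happens for some $\beta$ and $\eta>0$ if and only if $\gamma<\sqrt2-1$.

For $\eta=0$ we get $S^2=n\|\mu\|^4/(n\|\mu\|^2+R)$. So the unspecified constant in the Gaussian bounds of \citet{H25} is asymptotically $1$ for balanced networks. For $\eta>0$, the ratio saturates as $\beta\to\infty$:
\[
S\sim\frac{1-2\eta}{2\chi\sqrt{\eta(1-\eta)}}\sqrt{\frac Rn}.
\]
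The proof of (a) also applies at $\gamma=1$, where \eqref{eq:P} is the maximum margin linear classifier and $\chi=1$. Since $\chi<1$ for $\gamma<1$, the network improves on that classifier by the factor $1/\chi$ in this limit.

The next two theorems concern initializations that are not tied. Put
\begin{equation}\label{eq:Xi}
\Xi=\frac1{\|\mu\|^2}+\frac R{n\|\mu\|^4}+\frac{\eta n}R .
\end{equation}

\begin{thm}[Small Noise Rates]\label{thm:any}
There are $c,C>0$, depending only on $\gamma$, such that the following holds. Suppose Assumption~\ref{as:bdd} and $E_1(c)\cap E_3(1/4)$ hold, and $\eta,\nu\le c$. Then every limit point $W$ of $W^{(t)}/\|W^{(t)}\|_F$ fits the training data, and
\[
\Err(W)\le\eta+\min\Big\{2\exp\Big(-\frac{c}{\|z\|_{\psi_2}^2\,\Xi}\Big),\;C\|\Sigma\|\,\Xi\Big\}.
\]
\end{thm}

\begin{thm}[Harmful Overfitting]\label{thm:harm}
Fix $\gamma\in(0,1)$ and $\beta>8(1+\gamma^2)/(1-\gamma)^2$. There are an even width $m$ and constants $c,C>0$ such that the following holds for $q_+=1/2$, $\eta\in(\frac12-c,\frac12)$ and $n\ge C$, on $E_1(c/\sqrt n)\cap E_3(c)$. Every neighborhood of $0$ contains a nonempty open set of initializations from which, for all sufficiently small $\alpha$, gradient descent has $\cL(W^{(t)})=O(t^{-1})$ and converges in direction to a network $W$ with
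\[
\Err(W)\ge1-\eta-C\|\Sigma\|\,n/R .
\]
\end{thm}

An error of $1-\eta$ is the worst possible: it means that almost every point is assigned to the wrong cluster. The three theorems are proved in Appendix~\ref{app:err}.

\section{Benign Overfitting on Mixture Models}

We now verify the events, with $R=\tr\Sigma$.

\begin{asmp}\label{as:dim}
$n\ge C$ and one of the following holds:
\begin{itemize}
\item[(a)] model (sG) with $\tr\Sigma\ge C\|\Sigma\|n\log n$;
\item[(b)] model (sG) with $\eta=0$, $\tr\Sigma\ge C\|\Sigma\|n$ and $\tr\Sigma+n\|\mu\|^2\ge C\|\Sigma\|n\log n$;
\item[(c)] model (PM) with $\tr\Sigma\ge C\max\{n^{2/r}p^{2/r-1/2}\|\Sigma\|_F,\ n^{4/r}\|\Sigma\|_F,\ n^{1+2/r}\|\Sigma\|\}$.
\end{itemize}
\end{asmp}

\begin{thm}\label{thm:mix}
Let $\delta\in(0,1)$. There are $c,C>0$, depending only on $\delta,\gamma,q_+,\eta$ and on $L$ or $(r,K)$, such that under Assumption~\ref{as:dim} the following hold with probability at least $1-\delta$.

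Every run of gradient descent that satisfies Assumption~\ref{as:bdd} and one of Assumptions~\ref{as:clean}--\ref{as:tied} has loss $O(t^{-1})$ and converges in direction to $\hat W$. If $q_+=1/2$, or if $\eta$ is below a constant depending only on $\gamma$, then
\[
\Err(\hat W)\le\eta+\begin{cases}2\exp\big(-c/(\|\Sigma\|\,\Xi)\big)&\text{in model (sG)},\\ C\|\Sigma\|\,\Xi&\text{in model (PM)}.\end{cases}
\]
If $q_+=1/2$ and $z\sim\mathcal N(0,I_p)$, then
\[
\Err(\hat W)=\eta+(1-2\eta)\,\kappa\big((1+\vartheta)S\big),\qquad|\vartheta|\le C\Big(\sqrt{\frac np}+\frac1{\sqrt n}+\frac1{\|\mu\|}\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:mix}. It also shows that the events of Theorem~\ref{thm:harm} hold with high probability in model (sG) when $\Sigma=I_p$, $n$ is large and $p\gtrsim n^2$. Take $\|\mu\|^2=\beta p/n$, with $\beta,m,\eta$ as in that theorem. On the same sample, the zero initialization then gives error $\eta+o(1)$, while arbitrarily small initializations give error $1-\eta-o(1)$.

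\section{Proof Sketch}

\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
The loss need not decrease at each step, because neurons can oscillate across kinks. A rescaling argument shows that the margin still grows over every long stretch of training. This gives the rate $O(t^{-1})$ and reduces the theorem to the uniqueness of a KKT point.

On $E_1$, the signed preactivation of neuron $j$ at point $i$ is $s_iu_j+c_{ji}+e_{ji}$. Here $u_j$ is the response to $\mu$, $c_{ji}$ is the coefficient of point $i$ in the neuron, and $e_{ji}$ is small in mean square. The main step is a maximum principle that bounds responses to $\mu$ uniformly in $\beta$. Applied to the difference of the two tied neurons, it shows that a matched pair can fail to be activated only where the error is large. A leave-one-out argument shows that all errors of $\hat W$ are small. Hence each such pair at a KKT point $W$ witnesses a large error of $W-\hat W$. Comparing the two sets of optimality conditions gives $\|W-\hat W\|^2\le C\eps^2\|W-\hat W\|^2$, so $W=\hat W$.

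\paragraph{Proof sketch of Theorems~\ref{thm:exact} and \ref{thm:harm}.}
In the coordinates given by $Q$, the constraints of \eqref{eq:P} do not depend on the $z_i$, and the objective is almost Euclidean. We solve the Euclidean problem in closed form. For Theorem~\ref{thm:harm}, we let four neurons stay inactive on some of the flipped points. Those points then need larger multipliers, which reverses the response of the other neurons to $\mu$ when $\eta$ is near $1/2$. We show that gradient descent preserves this pattern for all time.

\section{Discussion}

Under a strong signal, label noise changes the implicit bias in two ways: the limit can lie on kinks, and it can depend on the initialization. Several questions remain open. Under condition (iii), the step size threshold comes from a compactness argument and is not explicit. With label noise and a strong signal, we do not identify the limit when $q_\gamma\le\gamma$ or when the initialization is random. The initializations in Theorem~\ref{thm:harm} depend on the data, and we do not know the smallest noise rate at which harmful limits appear.

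\appendix

\section{Comparison with the existing results}\label{app:comp}

\textbf{Data regime.} Condition (i) of Theorem 4.8 in \citet{H25} gives $\ip{y_ix_i}{y_kx_k}\ge0$. In the notation of that paper, its condition (ii) gives
\[
\ip{y_ix_i}{y_kx_k}\ge-\eps_1\gamma(1-\theta_2)R_{min}^2/n,\qquad\eps_1\le\gamma^2/(48e),\qquad\|x_i\|^2\ge(1-\theta_2)R_{min}^2 .
\]
So both imply Assumption~\ref{as:one}. For $\Sigma=I_p$, each regime in Corollary A.1 of that paper forces $p\gtrsim n^2$ and an upper bound on $\|\mu\|$. Theorem~\ref{thm:mix} needs $p\gtrsim n\log n$ and no such bound. For clean labels and $\|\mu\|^2\gtrsim\log n$, it needs only $p\gtrsim n$.

\textbf{Distributional setting.} In model (PM) with $\Sigma=I_p$, Assumption~\ref{as:dim} reads $p\gtrsim\max\{n^{2/(r-2)},n^{8/r}\}$, for every $\mu$. Each regime in Theorem 6.3 of \citet{H25} forces, among other conditions, $p\gtrsim n^{8/r+1}$.

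\textbf{Step size and initialization.} Every run covered by \citet{H25} has bounded loss, so it is covered by Theorem~\ref{thm:main}. For small initializations, that paper proves activation already at $t=1$, and its explicit step size can be larger than the one in Proposition~\ref{prop:step}. We do not improve these two points.

\section{Proof of Directional Convergence}\label{app:dir}

We write $\av_j$ and $\av_i$ for uniform averages over neurons and points, $\ip{c}{c'}_n=\av_ic_ic_i'$, and $\|c\|_n^2=\ip cc_n$. Put
\[
\bar z_i=y_iz_i,\quad\bar x_i=y_ix_i=s_i\mu+\bar z_i,\quad v_j=ma_jw_j,\quad h_{ji}=\ip{v_j}{\bar x_i}.
\]
We identify $W$ with $V=(v_j)_j$ and use the norm $\|V\|^2=\av_j\|v_j\|^2=\|W\|_F^2$. A pair is activated exactly when $h_{ji}>0$. Let $\psi_{ji}(h)=\max\{h,\gamma h\}$ for matched pairs and $\psi_{ji}(h)=\min\{h,\gamma h\}$ for unmatched pairs. Then
\[
F_i(V):=y_if(x_i;W)=\av_j\psi_{ji}(h_{ji}),\qquad F(V):=\min_iF_i(V).
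\]
A \emph{gate} $g_{ji}$ is the slope of $\psi_{ji}$ at $h_{ji}$ if $h_{ji}\ne0$, and any number in $[\gamma,1]$ otherwise. Thus $\psi_{ji}(h_{ji})=g_{ji}h_{ji}$. With $\ell_i=e^{-F_i(V_t)}$ and suitable gates, \eqref{eq:gd} becomes
\begin{equation}\label{eq:gdv}
v_j^{(t+1)}=v_j^{(t)}+\alpha\sum_i\ell_ig_{ji}\bar x_i .
\end{equation}
This iteration keeps tied networks tied.

For $c\in\R^n$ let $v[c]=R^{-1}\sum_ic_i\bar x_i$, with $R=1$ in Case 1. We call $V$ a \emph{KKT point} if $F(V)\ge1$ and there are gates and numbers $\lambda_i\ge0$ with
\begin{equation}\label{eq:stat}
v_j=v[c_j],\qquad c_{ji}=\lambda_ig_{ji},\qquad\av_jg_{ji}h_{ji}=1\ \text{ whenever }\lambda_i>0 .
\end{equation}

For a set $\cB$ of matched pairs, define $F_i^\cB$ by replacing $\psi_{ji}(h)$ with $\gamma h$ on $\cB$ and with $h$ on the other matched pairs. Then $F_i^\cB$ is concave and piecewise linear. Let $V^\cB$ minimize $\|V\|$ subject to $F^\cB_i(V)\ge1$ for all $i$. A feasible point equals $V^\cB$ if and only if it satisfies \eqref{eq:stat} with $g_{ji}=\gamma$ on $\cB$, $g_{ji}=1$ on the other matched pairs, and gates on the unmatched pairs.

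By uniqueness and symmetry, $V^\emptyset$ is tied. So it is the solution $\hat V$ of \eqref{eq:P}, and $\bar w=q_+\hat v_++q_-\hat v_-$. Likewise $V^{[i]}$ satisfies \eqref{eq:stat} with $\lambda_i=0$. At a tied point we average the gates over $J_+$ and over $J_-$, so that they are tied too.

\subsection{Reduction to KKT points}

In this subsection the data are linearly separable, and constants may depend on the data, $\gamma$ and $(a_j)$, but not on $\alpha$ or $V_0$. Put $\cL_t=\cL(W^{(t)})$ and $\tau_t=\alpha\sum_{k<t}\cL_k$.

\begin{lemm}\label{lem:growth}
There is $c>0$, and for each $D>0$ there is $C_D\ge0$, such that
\[
F(V_t)-F(V_{t'})\ge c(\tau_t-\tau_{t'})-C_D
\]
whenever $t'\le t$ and $\alpha\cL_k\le D$ for $t'\le k<t$.
\end{lemm}

\begin{proof}
We use a limiting path and an almost everywhere chain rule, in the spirit of \citet{DDKL20}. Let $\varrho>0$ be the distance from $0$ to the convex hull of the $\bar x_i$, and let $c=\gamma^2\varrho^2/2$. The function $F$ is Lipschitz, and $\|V_{k+1}-V_k\|\le(\tau_{k+1}-\tau_k)\max_i\|x_i\|$. So it suffices to prove $F(V_t)-F(V_{t'})\ge cT$ when $T=\tau_t-\tau_{t'}$ is large. Suppose this fails along a sequence of segments of runs with $T\to\infty$.

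Interpolate each segment linearly to a path $V(\theta)$, $\theta\in[0,1]$, placing $V_k$ at $(\tau_k-\tau_{t'})/T$. The mesh is at most $D/T$. The functions
\[
Y=\frac{V(\theta)-V(0)}T,\qquad H_{ji}=\frac{h_{ji}(V(\theta))}T,\qquad\Phi_i=\frac{F_i(V(\theta))-F(V(0))}T
\]
are uniformly Lipschitz. Moreover $Y_j'=\sum_ip_{ji}\bar x_i$, where on the $k$-th piece $\pi_i=\ell_i/\cL_k$ and $p_{ji}=\pi_ig_{ji}$.

Pass to a subsequence along which $Y$ converges uniformly, each $H_{ji}$ and $\Phi_i$ converges uniformly or diverges uniformly to $\pm\infty$, and $\pi,p$ converge weakly in $L^2$. Keep the same names for the limits. Then $\Phi=\min_i\Phi_i$ is finite, $\Phi(0)=0$ and $\Phi(1)\le c$. Almost everywhere, $\pi$ is a probability vector and $Y_j'=\sum_i\pi_ig_{ji}\bar x_i$ with $g_{ji}\in[\gamma,1]$. Where $H_{ji}\ne0$, we may take $g_{ji}$ to be the slope of $\psi_{ji}$ at $H_{ji}$, because the approximating gates equal this slope nearby. Also $\pi_i=0$ almost everywhere on $\{\Phi_i>\Phi\}$, because $\pi_i\le e^{-T(\Phi_i-\Phi)}$ at the mesh points before passing to the limit.

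If $\Phi_i$ is finite, then $\Phi_i(\theta)-\Phi_i(0)=\av_j[\psi_{ji}(H_{ji}(\theta))-\psi_{ji}(H_{ji}(0))]$. Here a bracket with infinite $H_{ji}$ means the corresponding slope times $\ip{Y_j(\theta)}{\bar x_i}$. A Lipschitz function has zero derivative almost everywhere on its zero set. Applying this to $H_{ji}$ gives $\Phi_i'=\av_jg_{ji}\ip{Y_j'}{\bar x_i}$ almost everywhere. Applying it to $\Phi_i-\Phi$ gives
\[
\Phi'=\sum_{i:\pi_i>0}\pi_i\Phi_i'=\av_j\|Y_j'\|^2\ge\gamma^2\varrho^2
\]
almost everywhere. Hence $\Phi(1)\ge2c$, a contradiction.
\end{proof}

We use the following special case of Theorem 1 of \citet{SS25}. \emph{Let $F_1,\dots,F_n$ be locally Lipschitz, semialgebraic and positively homogeneous of degree one. Run constant step descent on $\sum_ie^{-F_i}$ with measurable selections of the Clarke subgradients of the $F_i$, and suppose $\liminf_t\min_iF_i(V_t)/\|V_t\|>0$. Then, at every limit point $U$ of $V_t/\|V_t\|$, some convex combination of Clarke subgradients of those $F_i$ that attain $\min_iF_i(U)$ is a scalar multiple of $U$.}

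In our setting the Clarke subgradients of $F_i$ are the vectors $(g_{ji}\bar x_i)_j$ given by gates. Taking the inner product with $U$ shows that the scalar is $F(U)>0$. So $U/F(U)$ is a KKT point.

\begin{lemm}\label{lem:dyn}
(a) There are $\alpha_0,C>0$ such that $\alpha\cL_0\le\alpha_0$ implies $\cL_t\le C\min\{\cL_0,1/(\alpha t)\}$ for all $t$.

(b) Under Assumption~\ref{as:bdd}, $\cL_t=O(t^{-1})$, and every limit point of $V_t/\|V_t\|$ is a positive multiple of a KKT point.
\end{lemm}

\begin{proof}
Suppose $\alpha\cL_k\le D$ for $k<t$. Since $e^{-F}\le\cL\le ne^{-F}$, Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:decay}
\cL_t\le ne^{C_D}\cL_k\,e^{-c(\tau_t-\tau_k)}\qquad(k<t).
\end{equation}
Multiply by $\alpha$ and sum over $k<t$. As $\alpha\cL_ke^{c\tau_k}\le\int_{\tau_k}^{\tau_{k+1}}e^{c\tau}d\tau$, we get $\alpha t\cL_t\le ne^{C_D}/c$.

For (a), take $D=1$ and $\alpha_0=1/(ne^{C_1})$. Induction on $t$, using \eqref{eq:decay} with $k=0$, shows that $\alpha\cL_t\le1$ for all $t$. Both bounds follow.

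For (b), take $D=\alpha\sup_t\cL_t$. Then $\cL_t=O(t^{-1})$, so $F(V_t)\to\infty$ and hence $\tau_t\to\infty$. Since $F(V_t)\ge c\tau_t-O(1)$ and $\|V_t\|=O(1+\tau_t)$, the cited theorem applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} under condition (i)}

Let $G_{ik}=\ip{\bar x_i}{\bar x_k}$, let $G^+$ be its entrywise positive part, and put $\zeta=\gamma^3\min_i\|x_i\|^2/(2n)$. For nonzero $\lambda\ge0$ we have $\lambda^\top G^+\lambda\ge2\zeta\|\lambda\|_1^2/\gamma^3$. So for all $c,c'$ lying entrywise between $\gamma\lambda$ and $\lambda$,
\begin{equation}\label{eq:G}
\lambda^\top G^+\lambda\ \ge\ c^\top Gc'\ \ge\ \gamma^2\lambda^\top G^+\lambda-\zeta\|\lambda\|_1^2\ >\ \tfrac{\gamma^2}2\lambda^\top G^+\lambda\ \ge\ \tfrac\zeta\gamma\|\lambda\|_1^2 .
\end{equation}
In particular, $0$ is not in the convex hull of the $\bar x_i$, and the data are separable.

At a KKT point, \eqref{eq:stat} gives $\|\lambda\|_1=\av_jc_j^\top Gc_j$, so $\zeta\|\lambda\|_1<\gamma$ by \eqref{eq:G}. Feasibility gives $(G^+\lambda)_i\ge\max_jh_{ji}\ge1$. Therefore
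\[
h_{ji}\ge\gamma(G^+\lambda)_i-\zeta\|\lambda\|_1>0
\]
for all pairs. When all pairs are activated, \eqref{eq:stat} is the optimality condition of both \eqref{eq:P} and (QP). So every KKT point equals $\hat V$, and Lemma~\ref{lem:dyn}(b) gives the rate and the convergence. The strict inequalities $h_{ji}>0$ then hold along the run for large $t$.

The decision boundary of any tied network is linear, as observed by \citet{FVBSH23} and \citet{H25}. Indeed, $f(x;\hat W)=\phi(\ip{x}{q_+\hat v_+})-\phi(-\ip{x}{q_-\hat v_-})$, and $\phi$ is strictly increasing. \qed

\subsection{Proof of Theorem~\ref{thm:main} under conditions (ii) and (iii)}

Here $E_1(\eps)$ holds, constants depend only on $\gamma$ and $q_+$, and $\eps\in(0,1/4]$ is small in terms of them. Put $N(v)^2=\frac Rn\|v\|^2$ and $N(V)^2=\av_jN(v_j)^2$. For $v=v[c]$, define $u=\ip v\mu$, $h_i=\ip v{\bar x_i}$, the \emph{error} $e$, and $A(c)$ by
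\begin{equation}\label{eq:h}
h_i=s_iu+c_i+e_i,\qquad A(c)^2=\beta\ip sc_n^2+\|c\|_n^2 .
\end{equation}
The error is linear in $c$. With $\mathsf a=(\sqrt\beta\ip sc_n,\,c/\sqrt n)\in\R^{n+1}$, we have
\[
\sqrt{R/n}\,v=Q^\top\mathsf a,\qquad QQ^\top\mathsf a=\big(u/\sqrt\beta,\,(c+e)/\sqrt n\big),\qquad\|\mathsf a\|=A(c).
\]
So $E_1(\eps)$ gives
\begin{equation}\label{eq:basic}
\frac{(u-\beta\ip sc_n)^2}\beta+\|e\|_n^2\le\eps^2A(c)^2,\qquad|N(v)^2-A(c)^2|\le\eps A(c)^2 .
\end{equation}
Also $N(v)^2=\ip ch_n$. By \eqref{eq:basic} the $\bar x_i$ are linearly independent. Hence the data are separable, and $v$ determines $c$ and $e$.

For a solution of \eqref{eq:stat}, write $u_j,e_j$ for the quantities of $v_j$, and put $\bar e_i=\av_j|e_{ji}|$ and $T=\av_i\lambda_i$. Then $N(V)^2=\av_j\ip{c_j}{h_j}_n=T$. With \eqref{eq:basic} this gives
\begin{equation}\label{eq:T}
\gamma^2\|\lambda\|_n^2\le\av_jA(c_j)^2\le2T,\qquad T\le\|\lambda\|_n\le2/\gamma^2,\qquad\|\bar e\|_n^2\le2\eps^2T .
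\end{equation}

The next two lemmas are uniform in $\beta$. Replacing $(\mu,s)$ by $(-\mu,-s)$ changes only the sign of $u$, so in each it suffices to prove the upper bound.

\begin{lemm}[Maximum principle]\label{lem:max}
Let $v=v[c]$ and $H>0$. If $\sgn(c_i)h_i\le H$ whenever $c_i\ne0$, then $|u|\le(1+\eps)H$.
\end{lemm}

\begin{proof}
Suppose $u>(1+\eps)H$, and write $A=A(c)$. If $s_ic_i>0$, then $u+|c_i|+s_ie_i\le H$. So $|e_i|\ge\eps H+|c_i|$, and $e_i^2\ge4\eps H|c_i|$. By \eqref{eq:basic}, $\av_i(s_ic_i)_+\le\eps A^2/(4H)$. On the other hand, $(1-\eps)A^2\le\ip ch_n\le H\av_i|c_i|$. Hence
\[
\ip sc_n=2\av_i(s_ic_i)_+-\av_i|c_i|\le-A^2/(2H).
\]
Now \eqref{eq:basic} gives $u\le-\beta A^2/(2H)+\eps\sqrt\beta A\le\eps^2H/2$, a contradiction.
\end{proof}

\begin{lemm}\label{lem:minu}
Every solution of \eqref{eq:stat} has $\min_ju_j<2/\gamma$ and $\max_ju_j>-2/\gamma$.
\end{lemm}

\begin{proof}
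Suppose all $u_j\ge2/\gamma$. For a clean point with $\lambda_i>0$, \eqref{eq:stat} and \eqref{eq:h} give $1\ge2+\gamma^2\lambda_i-\bar e_i$, so $\lambda_i\le\bar e_i^2/(4\gamma^2)$. By \eqref{eq:T}, the clean mass $P=\av_i\lambda_i1_{\{s_i=1\}}$ is at most $\eps^2T/(2\gamma^2)$. Thus $\ip s{c_j}_n\le P-\gamma(T-P)\le-\gamma T/2$ for all $j$. By \eqref{eq:basic} and \eqref{eq:T},
\[
\av_ju_j\le-\gamma\beta T/2+\eps\sqrt{2\beta T}\le\eps^2/\gamma,
\]
a contradiction.
\end{proof}

We refer to Assumption~\ref{as:clean}, Assumption~\ref{as:weak} and the condition $q_\gamma>\gamma$ as the clean, weak and tied cases. For the rest of this subsection one of them holds. In the tied case, ``KKT point'' means ``tied KKT point''.

\begin{lemm}\label{lem:key}
There are $C_0,c_0>0$ such that the following hold.
\begin{itemize}
\item[(a)] If $V$ is $\hat V$, some $V^{[i]}$, or a KKT point, then $\max_j|u_j|\le C_0$. In the clean case, also $T\le2/(\gamma^2(1+\beta))$.
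\item[(b)] Suppose $V$ is a KKT point and $h_{ji}\le0$. In the tied case, suppose also that $(j,i)$ is matched. Then $|e_{ji}|+\bar e_i\ge c_0$.
\end{itemize}
\end{lemm}

\begin{proof}
\textbf{Clean case.} Here $\gamma A(\lambda)\le A(c_j)\le A(\lambda)$ and $A(\lambda)^2\ge(1+\beta)T^2$. So \eqref{eq:T} gives the bound on $T$, and $\beta A(\lambda)^2\le4/\gamma^4$. By \eqref{eq:basic},
\[
\gamma\beta T-2\eps/\gamma^2\le u_j\le\beta T+2\eps/\gamma^2,
\]
which proves (a). At a KKT point, $1\le\av_j(h_{ji})_+\le\beta T+\lambda_i+2\eps/\gamma^2+\bar e_i$. Hence
\[
h_{ji}\ge\gamma(\beta T+\lambda_i)-2\eps/\gamma^2-|e_{ji}|\ge\gamma/2-|e_{ji}|-\bar e_i ,
\]
which proves (b).

\textbf{Weak case.} By \eqref{eq:basic} and \eqref{eq:T}, $|u_j|\le2(\beta+\eps)/\gamma^2\le\gamma/4$. At a KKT point, $1\le\lambda_i+\gamma/4+\bar e_i$. Hence $h_{ji}\ge\gamma\lambda_i-\gamma/4-|e_{ji}|\ge\gamma/2-|e_{ji}|-\bar e_i$.

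\textbf{Tied case.} Let $q_{\min},q_{\max}$ be the smaller and larger of $q_\pm$. The condition $q_\gamma>\gamma$ is equivalent to $q_{\min}>\gamma q_{\max}$. Fix $i$. Let $(q,h,g)$ be the weight, preactivation and gate of the neurons matched with $i$, and $(q',h',g')$ those of the other neurons.

We claim $g\ge g'$. For $\hat V$ and the leave-one-out solutions this holds because $g=1$. At a KKT point, $g<g'$ would force $h\le0$ and $h'\le0$, contradicting $F_i\ge1$. So $d=c_+-c_-$ satisfies $y_id_i=\lambda_i(g-g')\ge0$.

If $d_i\ne0$, then $\lambda_i>0$ and $g>g'$. From $g'<1$ we get $h'\ge0$, and from $g>\gamma$ we get $gh=h$. Therefore $1=qh+q'g'h'\ge qh$, and
\[
\sgn(d_i)\ip{v[d]}{\bar x_i}=h-h'\le1/q_{\min}.
\]
Lemma~\ref{lem:max}, applied to $v[d]=v_+-v_-$, gives $|u_+-u_-|\le(1+\eps)/q_{\min}$. With Lemma~\ref{lem:minu} this proves (a).

For (b), if $h\le0$ at a KKT point, then $F_i\ge1$ forces $h'\ge1/(\gamma q_{\max})$. Using \eqref{eq:h} and $y_id_i\ge0$,
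\[
\frac1{\gamma q_{\max}}\le h'-h\le|u_+-u_-|+|e_{+,i}|+|e_{-,i}|\le\frac{1+\eps+\bar e_i}{q_{\min}} .
\]
Since $q_{\min}/(\gamma q_{\max})>1$, this bounds $\bar e_i$ from below for small $\eps$.
\end{proof}

For two solutions $V,V'$ of \eqref{eq:stat}, expanding $\av_j\ip{c_j-c_j'}{h_j-h_j'}_n$ gives
\begin{equation}\label{eq:mono}
N(V-V')^2=\av_i\Big[\lambda_i\big(1-\av_jg_{ji}h'_{ji}\big)+\lambda_i'\big(1-\av_jg'_{ji}h_{ji}\big)\Big].
\end{equation}
The next lemma is a leave-one-out argument of the kind used by \citet{EK13}. Hats mark the quantities of $\hat V$.

\begin{lemm}\label{lem:loo}
If $E_2(\eps)$ also holds, then $|\hat e_{ji}|\le C\eps$, $\hat\lambda_i\le C$ and $|\hat h_{ji}|\le C$ for all $i,j$.
\end{lemm}

\begin{proof}
Apply \eqref{eq:mono} to $\hat V$ and $V'=V^{[i]}$. Any numbers $g_{jk}\in[\gamma,1]$ that equal $1$ on matched pairs satisfy $\av_jg_{jk}h_{jk}(V)\ge F_k^\emptyset(V)$ for every $V$. So all terms are nonpositive, except possibly the one containing $\hat\lambda_i$. Since $c'_{ji}=0$, we have $|e'_{ji}|=|\ip{v_j'}{z_i}|\le\eps$ and $|h'_{ji}|\le C_0+1$. Hence
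\[
\Theta^2:=n\av_jA(\hat c_j-c_j')^2\le2nN(\hat V-V')^2\le2(C_0+2)\hat\lambda_i .
\]
The $i$-th coordinate alone gives $\Theta\ge\gamma\hat\lambda_i$. So $\Theta\le C$ and $\hat\lambda_i\le C$. Both networks are tied, so $\sqrt nA(\hat c_j-c_j')\le C\Theta$ for each $j$. By \eqref{eq:basic}, $|\hat e_{ji}-e'_{ji}|\le\sqrt n\|\hat e_j-e_j'\|_n\le C\eps$. The bound on $\hat h_{ji}$ follows from \eqref{eq:h}.
\end{proof}

\begin{lemm}\label{lem:uniq}
If $E_2(\eps)$ also holds, then every KKT point $V$ equals $\hat V$.
\end{lemm}

\begin{proof}
Let $\cB$ be the set of matched pairs with $h_{ji}\le0$. Apply \eqref{eq:mono} with $V'=\hat V$, and bound the first $1$ by $F_i^\emptyset(\hat V)$ and the second by $F_i(V)$. Unmatched pairs then contribute at most $0$, since $\min\{h,\gamma h\}\le gh$ for $g\in[\gamma,1]$. Matched pairs outside $\cB$ contribute $0$. Therefore
\begin{equation}\label{eq:bad}
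N(V-\hat V)^2\le\av_i\av_j1_{\{(j,i)\in\cB\}}\big(\lambda_i|\hat h_{ji}|+\hat\lambda_i|h_{ji}|\big).
\end{equation}
Put $D_{ji}=|e_{ji}-\hat e_{ji}|+\av_{j'}|e_{j'i}-\hat e_{j'i}|$. On $\cB$, Lemmas~\ref{lem:key}(b) and \ref{lem:loo} give $D_{ji}\ge c_0/2$. From \eqref{eq:stat} and \eqref{eq:h} we have $\gamma^2\lambda_i\le1+C_0+\bar e_i$. On $\cB$ we also have $|h_{ji}|\le C_0+|e_{ji}|$, because $h_{ji}\le0\le c_{ji}$. So each nonzero summand in \eqref{eq:bad} is at most $C(1+D_{ji})\le C'D_{ji}^2$. By \eqref{eq:basic},
\[
N(V-\hat V)^2\le4C'\av_j\|e_j-\hat e_j\|_n^2\le8C'\eps^2N(V-\hat V)^2 .
\]
For small $\eps$ this forces $V=\hat V$.
\end{proof}

We can now finish the proof. By Lemma~\ref{lem:dyn}(b), $\cL_t=O(t^{-1})$ and every limit direction is that of a KKT point, which is tied under (iii). By Lemma~\ref{lem:uniq} this point is $\hat V$. So the direction converges, and $\hat V$ is a KKT point. Its errors are at most $C\eps$. Lemma~\ref{lem:key}(b) therefore shows that all matched pairs are activated at $\hat V$, and that all pairs are activated under (ii). The remaining claims follow as under (i). \qed

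\subsection{Proof of Proposition~\ref{prop:step}}

The first claim is Lemma~\ref{lem:dyn}(a), and separability was shown above. If all correlations are nonnegative, then every $h_{ji}$ is nondecreasing along \eqref{eq:gdv}, and so is every $F_i$.

For the explicit bound, fix a step and write $\bar X^\top c=\sum_ic_i\bar x_i$. Let $\Gamma$ be the maximum of $\|\bar X^\top c\|^2$ over $\gamma\ell\le c\le\ell$. For $c,c'$ in this range we claim
\[
\ip{\bar X^\top c}{\bar X^\top c'}\ge\gamma^2\Gamma/4 .
\]
Under (i) this follows from \eqref{eq:G}. Under (ii), the left side divided by $nR$ is within $\eps A(c)A(c')$ of $\beta\ip sc_n\ip s{c'}_n+\ip c{c'}_n$. In the clean case the latter is at least $\gamma^2A(\ell)^2$, while $A(c)\le A(\ell)$. In the weak case it is at least $(\gamma^2-\beta)\|\ell\|_n^2$, while $A(c)^2\le(1+\beta)\|\ell\|_n^2$. The claim follows for small $\eps$.

The step changes $F_i$ by $\Delta_i=\alpha\av_j\tilde g_{ji}\ip{\bar x_i}{\sum_k\ell_kg_{jk}\bar x_k}$, where the $\tilde g_{ji}\in[\gamma,1]$ are secant slopes. With $B=\max_i\|x_i\|^2$, we get $\sum_i\ell_i\Delta_i\ge\alpha\gamma^2\Gamma/4$ and $\Delta_i^2\le\alpha^2B\Gamma\le(\alpha B\cL_t)^2$. If $\alpha B\cL_t\le\gamma^2/4$, then $e^{-\Delta_i}\le1-\Delta_i+\Delta_i^2$, and so
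\[
\cL_{t+1}\le\cL_t-\alpha\Gamma(\gamma^2/4-\alpha B\cL_t)\le\cL_t .
\]
Induction completes the proof. \qed

\section{Proof of Theorems~\ref{thm:exact}, \ref{thm:any} and \ref{thm:harm}}\label{app:err}

We use the coordinates $X(V)=(u_j,b_j)_j$, where $u_j=\ip{v_j}\mu$ and $b_{ji}=\ip{v_j}{\bar z_i}$. Then $h_{ji}=s_iu_j+b_{ji}$. Put
\[
|X|^2=\av_j\big(u_j^2/\beta+\|b_j\|_n^2\big),\qquad\text{so that}\qquad|X(V)|^2=\tfrac Rn\av_j\|Qv_j\|^2 .
\]
On $E_1(\eps)$ with $\eps\le1/4$, we have $|X(V)|\le2N(V)$ for all $V$. On networks whose neurons lie in the row space of $Q$, the map $X$ is a bijection, and $N(V)^2$ is within a factor $1\pm2\eps$ of $|X(V)|^2$.

For $y=\pm1$ let $\mathsf m_y=yf(y\mu;W)$. This is the value that $F_i$ would take at a clean point of label $y$ with all $b_{ji}=0$. Since $\phi$ is $1$-Lipschitz, a test point satisfies
\begin{equation}\label{eq:test}
|\tilde yf(x;W)-\mathsf m_{\tilde y}|\le\av_j|\ip{v_j}z| .
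\end{equation}
The right side has second moment at most $\|\Sigma\|\|V\|^2$ and sub-Gaussian norm at most $\|z\|_{\psi_2}\|V\|$.

\begin{lemm}\label{lem:comp}
Assume $E_1(\eps)$ with $\eps\le1/4$, and let $\omega_i\in[1-2\eps,1+2\eps]$. Suppose $X^\circ$ satisfies $F_i^\cB=1$ for all $i$, and
\[
b^\circ_{ji}=\lambda_i^\circ g^\circ_{ji},\qquad u_j^\circ=\beta\av_i\omega_is_ib^\circ_{ji}.
\]
Here $\lambda^\circ\ge0$, and $g_{ji}^\circ$ is $\gamma$ on $\cB$, is $1$ on the other matched pairs, and is a gate at $X^\circ$ on unmatched pairs. Then $|X(V^\cB)-X^\circ|\le8\eps|X^\circ|$.
\end{lemm}

\begin{proof}
The hypotheses are the optimality conditions, with multipliers $\omega_i\lambda_i^\circ$, for minimizing $\av_j(u_j^2/\beta+\av_i\omega_ib_{ji}^2)$ over the convex set $\{F_i^\cB\ge1\text{ for all }i\}$. The point $X=X(V^\cB)$ minimizes $N^2$ over the same set. Let $\mathsf B$ and $\mathsf A$ be the operators of these two quadratic forms with respect to $|\cdot|$. Both are within $2\eps$ of the identity. Adding $\ip{\mathsf AX}{X^\circ-X}\ge0$ and $\ip{\mathsf BX^\circ}{X-X^\circ}\ge0$ gives $(1-2\eps)|X-X^\circ|^2\le4\eps|X^\circ||X-X^\circ|$.
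\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Constants depend only on $\gamma$ and $\eta$. Write $k=k_\gamma$, and let $\eps=\max\{\eps_1,\eps_3\}$ until Step 4. Equation \eqref{eq:M} implies
\[
k(1-2\eta)\beta/(1+\beta)\le M\le\min\{1,\beta\}.
\]

\textbf{Step 1: the Euclidean solution.} Define a tied $X^\circ$ by $u_+^\circ=u_-^\circ=u^\circ:=2M/(1+\gamma)$ and the following table, where $g^\circ$ is the gate of the unmatched neurons.
\[
\begin{array}{l|c|c}
\text{point}&\lambda^\circ&g^\circ\\ \hline
\text{clean}&2(1-M)/(1+\gamma^2)&\gamma\\
\text{flipped, }M\le M_\gamma&2(1+M)/(1+\gamma^2)&\gamma\\
\text{flipped, }M>M_\gamma&2+u^\circ&u^\circ/(2+u^\circ)
\end{array}
\]
In the first row the unmatched preactivation is positive. In the second it is $\gamma\lambda^\circ-u^\circ$, which is nonnegative exactly when $M\le M_\gamma$. In the third it is $0$, and $g^\circ>\gamma$ exactly when $M>M_\gamma$. So $g^\circ$ is a gate in each row, and substitution gives $F_i^\emptyset=1$.

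The average $\av_jb^\circ_{ji}$ equals $\frac2{1+\gamma}A_c$ at clean points and $\frac2{1+\gamma}A_f$ at flipped points, where
\[
A_c=k(1-M),\qquad A_f=k(1+M)+(1-k)(M-M_\gamma)_+ .
\]
Equation \eqref{eq:M} says that $(1-\eta)A_c-\eta A_f=M/\beta$. Let $\omega_i$ be the expected number of points with the same $(y,s)$ as $i$, divided by the actual number. Then $u^\circ=\beta\av_i\omega_is_ib^\circ_{ji}$ for every $j$. Lemma~\ref{lem:comp} gives
\begin{equation}\label{eq:close}
|X(\hat V)-X^\circ|\le8\eps|X^\circ|,\qquad|X^\circ|\le C .
\end{equation}

\textbf{Step 2: the response to $\mu$.} Put $\Delta_\pm=\hat u_\pm-u^\circ$. We show that
\begin{equation}\label{eq:du}
|\Delta_\pm|\le C\eps\qquad\text{and}\qquad|\Delta_\pm|\le C(\eps+\nu)u^\circ .
\end{equation}
The definition of $v[c]$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:nu}
|\ip{v[c]}\mu-\beta\ip sc_n|\le\beta\nu\|c\|_n .
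\end{equation}

Suppose $\beta\le1$. By \eqref{eq:close} and \eqref{eq:basic}, $\|\hat c_j-b_j^\circ\|_n\le C\eps$. So \eqref{eq:basic} and \eqref{eq:nu} give $|\Delta_\pm|\le C\beta\eps+C\min\{\eps,\beta\nu\}$. This proves \eqref{eq:du}, since $u^\circ\asymp\beta$.

Suppose $\beta>1$, so that $u^\circ\asymp1$. If $\eta=0$, then $1-M=M/(k\beta)$, so $|X^\circ|\le C/\sqrt\beta$, and \eqref{eq:close} gives \eqref{eq:du}. If $\eta>0$, each value of $(y,s)$ is taken by a constant fraction of the points. By concavity,
\[
0\le F_i^\emptyset(\hat V)-1\le\av_jg_{ji}^\circ(\hat h_{ji}-h_{ji}^\circ).
\]
Average this over the points of each type and use \eqref{eq:close}. With $g_f$ the value of $g^\circ$ at flipped points, we obtain
\[
\Delta_\pm+\gamma\Delta_\mp\ge-C\eps,\qquad\Delta_\pm+g_f\Delta_\mp\le C\eps .
\]
Summing each pair gives $|\Delta_++\Delta_-|\le C\eps$. The first pair then gives $(1-\gamma)\Delta_\mp\le C\eps$, and \eqref{eq:du} follows. Part (a) uses only the bound on $\Delta_++\Delta_-$, which also holds for $\gamma=1$ and $M_\gamma=\infty$.

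\textbf{Step 3: proof of (a).} All coordinates of $X^\circ$ are nonnegative, so the average of its two neurons has norm at least $|X^\circ|/\sqrt2$. By \eqref{eq:close} and $\bar w=(\hat v_++\hat v_-)/2$,
\[
\frac Rn\|\bar w\|^2=(1+O(\eps))\frac4{(1+\gamma)^2}\Big[\frac{M^2}\beta+(1-\eta)A_c^2+\eta A_f^2\Big].
\]
From $(1-\eta)A_c-\eta A_f=M/\beta$ and $A_f-A_c=2\chi M$ we get
\[
(1-\eta)A_c^2+\eta A_f^2=\frac{M^2}{\beta^2}+\eta(1-\eta)(A_c+A_f)^2,\qquad A_c+A_f=\frac{2M(\chi+1/\beta)}{1-2\eta}.
\]
Comparing with \eqref{eq:S}, $\|\bar w\|=(1+O(\eps))u^\circ/S$. By \eqref{eq:du}, $\ip{\bar w}\mu=(1+O(\eps+\nu))u^\circ$. This proves (a).

\textbf{Step 4: proof of (b).} Now let $\eps=\max_i\eps_i$. Matched pairs are activated by Theorem~\ref{thm:main}(iii), applied with $W^{(0)}=0$ and a small step. Fix $i$, and let $h,h'$ be its matched and unmatched preactivations at $\hat V$. By Lemma~\ref{lem:loo} and \eqref{eq:du},
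\[
h=s_iu^\circ+\hat\lambda_i+O(\eps),\qquad h'=s_iu^\circ+\hat\lambda_ig'+O(\eps),\qquad h+\min\{h',\gamma h'\}\ge2 .
\]
If $h'<0$, then $g'=1$ and $h\le O(\eps)$, which violates the constraint. So $h'\ge0$. At a clean point, $h'\ge\gamma h-O(\eps)$, and the constraint rules out $h'=0$.

At a flipped point $\hat\lambda_i>0$, since otherwise $h,h'\le O(\eps)$. So $h=2-\gamma h'$. Substituting this into $h'-\gamma h$ gives
\[
(1+\gamma^2)h'-\hat\lambda_i(g'-\gamma)=\frac{2(1-\gamma)}{1+\gamma}(M_\gamma-M)+O(\eps).
\]
If $M<M_\gamma-C\eps$, then $h'>0$. All pairs are then activated, and $\hat V$ satisfies the optimality conditions of (QP). If $M>M_\gamma+C\eps$, then $g'>\gamma$, which forces $h'=0$. In the solution of (QP), the unmatched coefficient of every point is $\gamma$ times the matched one. Coefficients are unique, so $\hat V$ is not a multiple of that solution. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

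As in \citet{K24}, we bound the norm from above and the outputs at $\pm\mu$ from below. By Lemma~\ref{lem:dyn}(b) it suffices to consider a KKT point, tied or not. Split $T=P+P'$ into its clean and flipped parts. On $E_3(1/4)$ with $\eta\le1/3$, at most $2\eta n$ points are flipped, and each label has at least $n/4$ clean points. By \eqref{eq:T},
\[
P'\le\sqrt{2\eta}\|\lambda\|_n\le2\sqrt{\eta T}/\gamma,\qquad\ip s{c_j}_n\ge\gamma P-P' .
\]

If $P'>\gamma T/4$, then $T\le64\eta/\gamma^4$. Otherwise $\ip s{c_j}_n\ge\gamma T/2$ for all $j$, and \eqref{eq:T} gives $T\le8/(\gamma^2\beta)$. Since also $T\le2/\gamma^2$,
\[
\|V\|^2=\frac nRT\le C\frac nR\Big(\eta+\frac1{1+\beta}\Big).
\]

A clean point of label $y$ has $1\le F_i\le\mathsf m_y+\lambda_i+\bar e_i$. Averaging over these points gives $\mathsf m_y\ge1-4P-2\|\bar e\|_n$. If $P\le1/16$, then $\mathsf m_y\ge1/2$ by \eqref{eq:T}. Otherwise $\ip s{c_j}_n\ge\gamma/32$ for small $\eta$. Then \eqref{eq:nu} gives $u_j\ge\gamma\beta/64$ for small $\nu$, and $\mathsf m_y\ge\gamma\min_ju_j$. In both cases $\mathsf m_y\ge c\min\{1,\beta\}$.

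Therefore $\|V\|^2/\mathsf m_y^2\le C\,\Xi$. The theorem follows from \eqref{eq:test} and $\Err(W)\le\eta+\P(\tilde yf(x;W)\le0)$. \qed

\subsection{Proof of Theorem~\ref{thm:harm}}

\textbf{Step 1: an activation pattern.} For each label, split the flipped points into two groups whose sizes differ by at most one. With the two clean classes this gives six groups. For small $c$ and large $n$, their frequencies are as close as we wish to the \emph{nominal} values: $1/4$ for a clean class and $1/8$ for a flipped group.

Call two neurons of each sign \emph{special} and the others \emph{ordinary}, and put $\rho=4/m$. Assign the two special neurons of sign $y$ to the two flipped groups of label $y$, one to each. Let $\cB$ consist of the pairs formed by a special neuron and a point of its group. Call a pair \emph{pinned} if it is unmatched, the neuron is special, and the point is flipped. On pairs that are not pinned, set $g_{ji}=1$ if the pair is matched and not in $\cB$, and $g_{ji}=\gamma$ otherwise.

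Identify $\R^6$ with the vectors $\lambda\in\R^n$ that are constant on groups. Define $X[\lambda]=(u_j,b_j)_j$ by
\[
b_{ji}=u_j\ \text{ on pinned pairs},\qquad b_{ji}=g_{ji}\lambda_i\ \text{ on other pairs},\qquad u_j=\beta\ip s{b_j}_n .
\]
These equations have a unique solution, which is linear in $\lambda$, and $h_{ji}=0$ on pinned pairs. Define the $6\times6$ matrix $\mathsf K$ by $(\mathsf K\lambda)_i=\av_jg_{ji}h_{ji}$, with pinned pairs contributing $0$. In the inner product of $|\cdot|$,
\[
\ip{X[\lambda]}{X[\lambda']}=\av_j\ip{b_j}{h_j'}_n=\ip\lambda{\mathsf K\lambda'}_n .
\]
So $\mathsf K$ is self-adjoint and positive definite. It depends continuously on the frequencies and on $\rho$, viewed as a real parameter in $[0,1)$.

Call $\lambda>0$ \emph{consistent} if
\[
|u_j|<\gamma\min_i\lambda_i\ \text{ for ordinary }j,\qquad\gamma\max_i\lambda_i<u_j<\min_i\lambda_i\ \text{ for special }j .
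\]
In that case $h_{ji}<0$ on $\cB$, and $h_{ji}>0$ on all other pairs that are not pinned. Hence the numbers $b_{ji}/\lambda_i$ are gates for this pattern, and $F_i=F_i^\cB=(\mathsf K\lambda)_i$ at $X[\lambda]$.

At the nominal frequencies, $\lambda=\one$ gives $u_j=0$ for ordinary neurons and $u_j=\frac{1+\gamma}2\frac\beta{\beta+4}$ for special ones. Our assumption implies $\beta>8\gamma/(1-\gamma)$, so $\one$ is consistent. If moreover $\rho=0$, then $\mathsf K\one=\frac{1+\gamma^2}2\one$.

By continuity there is a closed ball $\mathcal U$ around $\one$ whose elements are consistent, with uniform slack, for all small $\rho$ and nearly nominal frequencies. Put $\lambda^*=\mathsf K^{-1}\one$. As $\rho\to0$ and the frequencies tend to the nominal ones, $\lambda^*/\ip{\lambda^*}\one_n\to\one$.

\textbf{Step 2: a trajectory with this pattern.} Let $\Lambda(0)=0$ and $\dot\Lambda=\ell:=\exp(-\mathsf K\Lambda)$, entrywise. Put $\bar\ell=\ip\ell\one_n$ and $\tau^\circ=\ip\Lambda\one_n$. Then $\frac d{dt}\bar\ell=-\ip\ell{\mathsf K\ell}_n\le-c\bar\ell^2$, so the solution is global and $\bar\ell(t)\le1/(1+ct)$.

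We use the dual potential of \citet{JT21}. Normalize $\lambda^*$ and $\ell(t)$ to probability vectors on $\{1,\dots,n\}$. The relative entropy of the first with respect to the second equals $\tau^\circ/\ip{\lambda^*}\one_n+\log\bar\ell$ plus a constant. Its derivative is
\[
\frac{\bar\ell}{\ip{\lambda^*}\one_n}-\frac{\ip\ell{\mathsf K\ell}_n}{\bar\ell}\le0,
\]
because $\bar\ell^2=\ip{\mathsf K\lambda^*}\ell_n^2\le\ip{\lambda^*}\one_n\ip\ell{\mathsf K\ell}_n$. Since $\ell(0)=\one$, the initial relative entropy is arbitrarily small for small $\rho$ and nearly nominal frequencies. By Pinsker's inequality, $\ell(t)/\bar\ell(t)\in\mathcal U$ for all $t$. By convexity, $\Lambda(t)/\tau^\circ(t)\in\mathcal U$ for all $t>0$.

\textbf{Step 3: the sign at the cluster centers.} At the nominal frequencies, symmetry shows that $\lambda^*$ takes one value $\lambda_c$ on clean points and one value $\lambda_f$ on flipped points. Let $u_0$ and $u_1$ be the ordinary and special responses in $X[\lambda^*]$, and $\bar u=(1-\rho)u_0+\rho u_1$. Then $\mathsf m_{\pm1}=(1+\gamma)\bar u/2$ and $u_0=\beta(1+\gamma)(\lambda_c-\lambda_f)/4$. The equation $\mathsf K\lambda^*=\one$ reads
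\begin{align*}
2&=(1+\gamma^2)\lambda_c+(1+\gamma)\bar u,\\
2&=(1+\gamma^2)\lambda_f-(1+\gamma)\bar u-\tfrac\rho2\big[(1+\gamma^2)\lambda_f-(1+\gamma)u_1\big].
\end{align*}
Put $\theta=4(1+\gamma^2)/(\beta(1+\gamma)(1-\rho))$, so that $(1+\gamma^2)(\lambda_c-\lambda_f)=\theta(\bar u-\rho u_1)$. For small $\rho$, Step 1 gives $u_1<(1+\gamma)\lambda_f/2$. Subtracting the two equations,
\begin{align*}
\big(2(1+\gamma)+\theta\big)\bar u&=\rho\Big[\Big(\theta+\frac{1+\gamma}2\Big)u_1-\frac{1+\gamma^2}2\lambda_f\Big]\\
&<\rho\lambda_f\Big[\frac{2(1+\gamma^2)}{\beta(1-\rho)}-\frac{(1-\gamma)^2}4\Big].
\end{align*}
This is negative for small $\rho>0$, by the assumption on $\beta$. Fix $m$ large enough for this and for Steps 1 and 2. By continuity, $X[\lambda^*]$ has $\mathsf m_{\pm1}\le-c_1<0$ for all nearly nominal frequencies. From now on constants depend only on $\gamma,\beta,m$.

\textbf{Step 4: gradient descent follows the trajectory.} Let $\mathcal C$ be the open cone on which $h_{ji}<0$ on $\cB$ and $h_{ji}>0$ on the other matched pairs. On $\mathcal C$, the loss equals the convex function $\cL^\cB=\sum_ie^{-F_i^\cB}$.

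Let $V^\circ(t)$ be the network in the row space of $Q$ with coordinates $X[\Lambda(t)]$. By Step 2, for $t>0$ it lies in $\mathcal C$, its matched preactivations have modulus at least $c_2\tau^\circ(t)$, and $N(V^\circ(t))\le C\tau^\circ(t)$. Let $G^\circ(t)=(v[b_j])_j$, where the $b_j$ are those of $X[\ell(t)]$. Since $\ell(t)$ is consistent, $-RG^\circ(t)$ is a subgradient of $\cL^\cB$ at $V^\circ(t)$. Also $X(\dot V^\circ)=X[\ell]$ and $\dot\ell_i=-\ell_i(\mathsf K\ell)_i$. So on $E_1(\eps_1)$, \eqref{eq:basic} gives
\begin{equation}\label{eq:track}
N(\dot V^\circ-G^\circ)\le C\eps_1\bar\ell,\qquad N(G^\circ)\le C\bar\ell,\qquad N(\dot G^\circ)\le C\bar\ell^2 .
\end{equation}

Fix $t_0>0$, and start gradient descent in a small ball around $V^\circ(t_0)$. Write \eqref{eq:gdv} as $V_{k+1}=V_k+\alpha RG_k$. Put $t_k=t_0+k\alpha R$ and $d_k=N(V_k-V^\circ(t_k))$. If $V_k\in\mathcal C$, monotonicity of subgradients gives $\ip{G_k-G^\circ(t_k)}{V_k-V^\circ(t_k)}\le0$. Therefore
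\[
d_{k+1}\le\sqrt{d_k^2+\sigma_k^2}+\int_{t_k}^{t_{k+1}}N\big(\dot V^\circ(t)-G^\circ(t_k)\big)\,dt,\qquad\sigma_k:=\alpha RN(G_k-G^\circ(t_k)).
\]
In the next estimates, $O(\cdot)$ may depend on the data but not on $k$ or $\alpha$. By Lemma~\ref{lem:dyn}(a), $\sum_k(\alpha\cL_k)^2=O(\alpha)$. Together with \eqref{eq:track}, this gives $\sum_k\sigma_k^2=O(\alpha)$. By \eqref{eq:track} again, the first $k$ integrals sum to at most $C\eps_1\tau^\circ(t_k)+O(\alpha)$. Hence, as long as $V_0,\dots,V_{k-1}\in\mathcal C$,
\[
d_k\le d_0+C\eps_1\tau^\circ(t_k)+O(\sqrt\alpha).
\]

The preactivations of $V_k$ and $V^\circ(t_k)$ differ by at most $C\sqrt n\,d_k$. Take $\sqrt n\,\eps_1$ below a small constant, and take the ball and $\alpha$ small in terms of $t_0$ and the data. Then this difference is at most $c_2\tau^\circ(t_k)/2$. By induction, $V_k\in\mathcal C$ for all $k$. Moreover, its matched preactivations have modulus at least a fixed multiple of $N(V_k)$. Since $V^\circ(t_0)\to0$ as $t_0\to0$, the ball can be placed in any neighborhood of $0$.

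\textbf{Step 5: the limit.} By Step 4 and Lemma~\ref{lem:dyn}, the loss is $O(t^{-1})$ and every limit direction is that of a KKT point in $\mathcal C$. Such a point satisfies the optimality conditions of $V^\cB$. So gradient descent converges in direction to $V^\cB$.

Lemma~\ref{lem:comp} with $\omega_i=1$ gives $|X(V^\cB)-X[\lambda^*]|\le C\eps_1$. Hence $V^\cB$ has $\mathsf m_{\pm1}\le-c_1/2$ and $\|V^\cB\|^2\le Cn/R$. By \eqref{eq:test} and Markov's inequality, $\P(\tilde yf(x;W)\ge0)\le C\|\Sigma\|n/R$. Since $\Err(W)\ge(1-\eta)\P(\tilde yf(x;W)<0)$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

Each of the four estimates below holds with probability at least $1-\delta/4$.

First, we use the concentration bounds of \citet{HVZ25}, restated as Lemmas D.2 and D.7 in \citet{H25}:
\[
\|ZZ^\top-(\tr\Sigma)I_n\|\le\begin{cases}C\max\{\sqrt n\|\Sigma\|_F,\ n\|\Sigma\|\}&\text{in model (sG)},\\ C\max\{n^{2/r}p^{2/r-1/2},\ n^{4/r}\}\|\Sigma\|_F&\text{in model (PM)}.\end{cases}
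\]

Second, Markov's inequality gives $\|Z\mu\|^2\le Cn\|\Sigma\|\|\mu\|^2$, so $\nu^2\le C\|\Sigma\|/\|\mu\|^2$. The signs $y_i$ do not affect either norm. Under Assumption~\ref{as:dim}, these two estimates give $E_1(\eps_1)$ with $\eps_1$ as small as required. In model (sG), $\eps_1\le C\sqrt{n\|\Sigma\|/\tr\Sigma}$, because $\|\Sigma\|_F^2\le\|\Sigma\|\tr\Sigma$.

Third, Chebyshev's inequality gives $E_3(C/\sqrt n)$.

Fourth, $V^{[i]}$ is independent of $z_i$ and has at most two distinct neurons. For fixed $v$, the variable $\ip v{z_i}$ has sub-Gaussian norm at most $C\|\Sigma\|^{1/2}\|v\|$ in model (sG). In model (PM), its $L^r$ norm has the same bound, by the Marcinkiewicz--Zygmund inequality. A union bound gives, for all $i,j$,
\[
\ip{v_j^{[i]}}{z_i}^2\le C\|\Sigma\|\|v_j^{[i]}\|^2\cdot\begin{cases}\log n&\text{in model (sG)},\\ n^{2/r}&\text{in model (PM)}.\end{cases}
\]
On $E_1$, \eqref{eq:T} gives $\|v_j^{[i]}\|^2\le Cn/R$. For $\eta=0$, Lemma~\ref{lem:key}(a) improves this to $Cn/(R+n\|\mu\|^2)$. So each part of Assumption~\ref{as:dim} implies $E_2(\eps_0)$.

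Theorem~\ref{thm:main} now gives the convergence. If $\|\mu\|^2$ is at least a large multiple of $\|\Sigma\|$, then $\nu$ is small. The error bounds then follow from Theorem~\ref{thm:any} when $\eta$ is small. When $q_+=1/2$, they follow from Theorem~\ref{thm:exact}(a), the bound $S^{-2}\le C\,\Xi$, and the tails of $\ip{\bar w}z$. For smaller $\|\mu\|$, the product $\|\Sigma\|\,\Xi$ is bounded below, and the bounds hold trivially after adjusting $c$ and $C$.

Finally, for $z\sim\mathcal N(0,I_p)$, the linear decision boundary gives $\Err(\hat W)=\eta+(1-2\eta)\kappa(\ip{\bar w}\mu/\|\bar w\|)$. Theorem~\ref{thm:exact}(a), with the bounds above on $\eps_1,\eps_3$ and $\nu$, gives the stated formula. \qed

\end{document}
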